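# CONVERGENCE RATES IN STOCHASTIC LINEAR PROGRAMMING WITHOUT COMPACTNESS

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Römisch and Wakolbinger showed that the optimal value of a two-stage linear program with complete fixed recourse and compact first-stage polyhedron is Hölder continuous of order $1-1/p$ in the bounded Lipschitz metric, if moments of order $2p$ are bounded. Later results replace compactness by boundedness of the solution set. We assume neither, and require instead that the two optimal values compared are finite. If the technology matrix has only finitely many restrictions to the recession cone of the polyhedron, the order $1-1/p$ persists. This extends, with a causal distance, to multistage programs with complete recourse whose other matrices take finitely many values. For general random technology matrices the optimal value can jump. Under a small-ball condition on the unperturbed distribution, it is Hölder continuous of order $(1-1/p)\theta^k$, where $k$ is the dimension of the recession cone and $\theta<1$ is explicit. Both orders are optimal in the worst case.

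## 1. Introduction

The distribution in a stochastic program is usually estimated or discretized before the program is solved, and one wants to know how this affects the optimal value. We study the question for

$$\varphi(\mu):=\inf\{F_\mu(x)\mid x\in X_0\},\qquad F_\mu(x):=c^Tx+\int_Z Q(z,x)\,\mu(dz), \tag{1.1}$$

where $X_0\subseteq\mathbb R^m$, $z=(a,b,A)$, and

$$Q(z,x):=\eta(a,b-Ax),\qquad \eta(a,v):=\inf\{a^Ty\mid Wy=v,\ y\ge0\}.$$

The $r\times d$ matrix $W$ is fixed and *complete*, i.e. $\{Wy\mid y\ge0\}=\mathbb R^r$. The set $Z$ consists of the triples for which $W^Tu\le a$ is solvable. We write $|\cdot|$ for Euclidean norms and put, for $1<p<\infty$,

$$M_p(\mu):=\Big(\int|z|^{2p}d\mu\Big)^{1/p},\qquad \beta(\mu,\nu):=\sup\Big\{\int g\,d(\mu-\nu)\ \Big|\ \sup|g|+\operatorname{Lip}(g)\le1\Big\}.$$

For a compact polyhedron $X_0$, Römisch and Wakolbinger [12, Theorems 2.1 and 3.3] obtained

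$$|\varphi(\mu)-\varphi(\nu)|\le C\,(1+M_p(\mu)+M_p(\nu))\,\beta(\mu,\nu)^{1-1/p}. \tag{1.2}$$

The exponent cannot be raised. Subsequent work replaced compactness of $X_0$ by the hypothesis that (1.1) has a nonempty bounded solution set [11]. Under this hypothesis, [10] and [13] give local Lipschitz estimates in Fortet–Mourier metrics. For several stages, [7] assumes locally uniform boundedness of level sets, and [9] assumes a modulus of continuity in the data which is uniform in the decisions. Problem-dependent transport costs are treated in [8].

If only $b$ is random, then $Q(\cdot,x)$ is Lipschitz uniformly in $x$, and it is well known that no boundedness is needed. If $a$ or $A$ is random, $F_\mu-F_\nu$ may grow linearly in $x$. To our knowledge, no rate is available in this case when the solution set is unbounded or empty. The present paper supplies such rates. Where the solution set is nonempty and bounded, the local Lipschitz estimates just quoted remain sharper than ours.

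Throughout,

$$X_0=P+K,\qquad K=\{Gy\mid y\ge0\},$$

with $P$ nonempty and compact and $G$ a matrix. Every nonempty polyhedron has this form, with $K$ its recession cone. We always compare *finite* optimal values. This is unavoidable, since arbitrarily small perturbations can produce the value $-\infty$.

In Section 2 we prove (1.2) when $AG$ ranges over a fixed finite set. For compact $X_0$ this is no restriction, as $G=0$. The theorem is proved for any number of stages, with finitely many values for the remaining matrices and a causal version of $\beta$.

In Section 3 we draw consequences for two stages under the same assumption. The Fortet–Mourier Lipschitz estimate fails, and its optimal replacement has exponent $(2p-2)/(2p-1)$. The minimax rate for estimating $\varphi(\mu)$ from $n$ observations is $n^{-(p-1)/(2p-1)}$.

In Section 4 the matrix $A$ is arbitrary. Then $\varphi$ can jump. If $\mu$ satisfies a small-ball condition of order $\kappa\in\,]0,1]$, we obtain the optimal Hölder exponent

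$$\Big(1-\frac1p\Big)\Big(\frac{2\kappa(p-1)}{2p+\kappa(2p-1)}\Big)^{\dim K}.$$

For $K=\{0\}$ the condition is void, and we recover the exponent of (1.2).

## 2. Continuity of the optimal value for any number of stages

Let $z=(z_1,\dots,z_T)$, $z_t=(a_t,b_t,W_t,A_t)$, be square integrable with distribution $\mu$. Put $\mathcal F_t:=\sigma(z_1,\dots,z_t)$, with $\mathcal F_0$ trivial. In this section $\varphi(\mu)$ is the infimum of

$$c^Tx+\mathbb E\sum_{t=1}^T a_t^Ty_t$$

over $x\in X_0$ and nonnegative $y_t\in L^2(\mathcal F_t)$ such that

$$W_1y_1+A_1x=b_1,\qquad W_ty_t+A_ty_{t-1}=b_t\quad(2\le t\le T).$$

Put $V_1:=A_1G$ and $V_t:=A_t$ for $t\ge2$. We fix finite sets $\mathcal M_t$ of pairs $(W,V)$, with every $W$ complete, and assume

$$(W_t,V_t)\in\mathcal M_t\quad\text{almost surely}\qquad(1\le t\le T). \tag{2.1}$$

Constants $C$ in this section depend only on $P$, $G$ and $\mathcal M_1,\dots,\mathcal M_T$.

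A coupling $(z,z')$ of $\mu$ and $\nu$ is *causal* if, for every $t$, the vectors $(z_1,\dots,z_t)$ and $z'$ are conditionally independent given $(z_1',\dots,z_t')$. Put

$$\vec\beta(\mu,\nu):=\inf\{\mathbb E\min\{1,|z-z'|\}\mid (z,z')\text{ causal}\}.$$

This is a causal transport distance as in [3]. It is dominated by the nested distance of [9].

**2.1 Theorem:** *Let $\mu$ and $\nu$ satisfy (2.1), and let $M_p(\mu)+M_p(\nu)<\infty$. If $\varphi(\mu)>-\infty$, then*

$$\varphi(\nu)\le\varphi(\mu)+C\,(1+M_p(\mu)+M_p(\nu))\,\vec\beta(\mu,\nu)^{1-1/p}.$$

*If both optimal values are finite, the same bound holds for $|\varphi(\mu)-\varphi(\nu)|$, with $\max\{\vec\beta(\mu,\nu),\vec\beta(\nu,\mu)\}$ in place of $\vec\beta(\mu,\nu)$.*

To prepare the proof, fix $x^0\in P$ and write $x=x^0+Gy_0$. Put $a_0:=G^Tc$, $f_1:=b_1-A_1x^0$ and $f_t:=b_t$ for $t\ge2$. Then $|f|\le C_0|z|$ with $C_0$ independent of $x^0$.

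A *policy* is a nonnegative, adapted, square integrable process $y=(y_0,\dots,y_T)$. Its cost and its residual are

$$J(y):=\mathbb E\sum_{t=0}^Ta_t^Ty_t,\qquad e_t:=f_t-W_ty_t-V_ty_{t-1}\quad(t\ge1).$$

It is *feasible* if $e=0$. Let $\psi(x^0)$ be the infimum of $J$ over feasible policies. Then

$$\varphi(\mu)=\inf\{c^Tx^0+\psi(x^0)\mid x^0\in P\}.$$

The first lemma holds for any filtration to which $(f_t,W_t,V_t)$ is adapted, and for any square integrable $f$.

**2.2 Lemma:** *For every policy $y$ with residual $e$ there is a policy $h$ such that $y+h$ is feasible, $h_0=0$, and $|h|\le C|e|$ pointwise. If $e$ takes finitely many values, so does $h$.*

**Proof:** For complete $W$, choose $w_i^\pm\ge0$ such that $Ww_i^\pm$ is $\pm$ the $i$-th unit vector. The map $\sigma_W(v):=\sum_i(v_i^+w_i^++v_i^-w_i^-)$ satisfies $\sigma_W(v)\ge0$, $W\sigma_W(v)=v$ and $|\sigma_W(v)|\le C|v|$. Put $h_0:=0$ and $h_t:=\sigma_{W_t}(e_t-V_th_{t-1})$. □

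The next bound does not depend on the size of the scenario tree. Bounds of this kind are known in stochastic integer programming [1], [4], and related polyhedral structure is used in [6]. We give a direct proof for real matrices.

**2.3 Lemma:** *Consider a finite rooted tree of depth at most $T$. To each node $j$ of depth $t\ge1$, with parent $j^-$, attach a pair $(W_j,V_j)\in\mathcal M_t$ and a vector $f_j$ with $|f_j|\le R$. Then every vertex $\bar y$ of the polyhedron*

$$\Pi:=\{(y_j)\ge0\mid W_jy_j+V_jy_{j^-}=f_j\text{ for all nodes }j\text{ except the root}\}$$

*satisfies $\max_j|\bar y_j|\le CR$.*

**Proof:** We use repeatedly that a solvable system $Ny=g$ has a solution with $|y|\le C|g|$, where $C$ is uniform as long as $N$ ranges over a finite set.

Let $E_j$ be the space of vectors whose coordinates vanish wherever those of $\bar y_j$ do. Since $\bar y$ is a vertex, it is the only solution of the equations of $\Pi$ with $y_j\in E_j$ for all $j$. Starting from the leaves, define

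$$L_i:=\{y\in E_i\mid f_j-V_jy\in W_jL_j\text{ for all children }j\text{ of }i\}.$$

This is an affine space containing $\bar y_i$. We claim that $L_i=p_i+U_i$, where $|p_i|\le CR$ and the linear space $U_i$ belongs to a finite family determined by $\mathcal M_1,\dots,\mathcal M_T$.

For a leaf take $p_i=0$ and $U_i=E_i$. Suppose the claim holds for the children $j$ of $i$. Let $N_j$ be the orthogonal projector onto $(W_jU_j)^\perp$. The condition imposed by $j$ reads

$$N_jV_j\,y=N_j(f_j-W_jp_j).$$

The matrices $N_jV_j$ belong to a finite set, and the right-hand sides have norm at most $CR$. Two children with the same matrix have the same right-hand side, because $\bar y_i$ satisfies both conditions. After repetitions are deleted, $L_i$ is therefore described by one of finitely many matrices and a right-hand side of norm at most $CR$. This proves the claim.

Now put $y_i:=p_i$ at the root. Suppose that $y_i\in L_i$ with $|y_i|\le CR$ has been chosen, and let $j$ be a child of $i$. The system

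$$W_ju=f_j-V_jy_i-W_jp_j,\qquad u\in U_j,$$

is solvable, so it has a solution with $|u|\le CR$. Put $y_j:=p_j+u\in L_j$. The constant is enlarged at most $T$ times. We obtain a solution of all equations with $y_j\in E_j$ and $|y_j|\le CR$, and it must equal $\bar y$. □

**2.4 Proposition:** *Let $\psi(x^0)>-\infty$ and $R,\tau>0$. There is a policy $y$ with*

$$|y|\le CR,\qquad |e|\le C|z|1_{\{|z|>R\}}+\tau,\qquad J(y)\le\psi(x^0)+C\,\mathbb E\big[|z|^21_{\{|z|>R\}}\big]+\tau .$$

**Proof:** Let $0<\tau'\le\tau$. Replace each $f_t$ by $0$ where $|f_t|>C_0R$, and then discretize it. This gives an adapted process $\tilde f$ with finitely many values such that

$$|\tilde f_t|\le C_0R,\qquad |\tilde f-f|\le C_0|z|1_{\{|z|>R\}}+\tau'.$$

Let $\tilde\psi$ be the optimal value for the right-hand side $\tilde f$. Lemma 2.2, applied in both directions, gives

$$|\tilde\psi-\psi(x^0)|\le C\,\mathbb E\big[|z|\,|\tilde f-f|\big].$$

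In particular $\tilde\psi$ is finite.

Every policy feasible for $\tilde f$ is an $L^2$-limit of policies with finitely many values. Their residuals take finitely many values and tend to zero in $L^2$. By Lemma 2.2, there is thus a policy $\tilde y$ with finitely many values which is feasible for $\tilde f$ and has $J(\tilde y)\le\tilde\psi+\tau'$.

The process $(\tilde y_t,\tilde f_t,W_t,V_t)$ generates a filtration of finite algebras, whose atoms of positive probability form a tree. The policies adapted to this filtration and feasible for $\tilde f$ form a polyhedron $\Pi$ as in Lemma 2.3. It contains $\tilde y$ and no line. The functional $J$ is linear on $\Pi$ and bounded below by $\tilde\psi$, so it attains its minimum at a vertex $y$.

We have $|y|\le CR$ by Lemma 2.3, $e=f-\tilde f$, and $J(y)\le\tilde\psi+\tau'$. It remains to take $\tau'$ small. □

**Proof of Theorem 2.1:** Let $(z,z')$ be a causal coupling. Primes will indicate quantities formed with $z'$. Put

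$$\Delta:=\min\{1,|z-z'|\},\qquad S:=1+|z|+|z'|,\qquad \varepsilon:=\mathbb E\Delta .$$

Then $|z-z'|\le S\Delta$. By (2.1), also $|W_t-W_t'|+|V_t-V_t'|\le C\Delta$.

Fix $x^0\in P$. Since $\varphi(\mu)$ is finite, so is $\psi(x^0)$. Let $y$ be the policy of Proposition 2.4, which is adapted to $z$. Its residual with respect to $z'$ satisfies

$$|e'|\le C\big(S1_{\{S>R\}}+S\Delta+R\Delta\big)+\tau .$$

Lemma 2.2, applied in the joint filtration of $z$ and $z'$, gives a policy $y+h$ feasible for $z'$. Its cost satisfies

$$J'(y+h)\le J(y)+C\,\mathbb E\big[RS\Delta+S|e'|\big].$$

As in [2], we pass to $\bar y_t:=\mathbb E[y_t+h_t\mid z']$. By causality, $\bar y$ is adapted to $z'$ alone. It is nonnegative and feasible for $z'$, and $J'(\bar y)=J'(y+h)$. Letting $\tau\to0$, we get

$$\begin{aligned}\psi'(x^0)-\psi(x^0)&\le C\,\mathbb E\big[(R+S)S\Delta+S^21_{\{S>R\}}\big]\\&\le C\big(R^2\varepsilon+\mathbb E[S^21_{\{S>R\}}]\big)\le C\big(R^2\varepsilon+R^{2-2p}\,\mathbb ES^{2p}\big).\end{aligned}$$

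Choose $R^{2p}=\mathbb ES^{2p}/\varepsilon$, or let $R\to\infty$ if $\varepsilon=0$. The bound becomes $2C(\mathbb ES^{2p})^{1/p}\varepsilon^{1-1/p}$, and

$$(\mathbb ES^{2p})^{1/p}\le3(1+M_p(\mu)+M_p(\nu)).$$

Taking infima over $x^0$ and over the couplings proves the first assertion. The second follows by exchanging $\mu$ and $\nu$. □

**2.5 Remark:** The exponent is optimal already for $T=1$, $W=(1,-1)$ and $X_0=\{0\}$. Following [12, Proposition 2.3], move mass $\varepsilon$ from $a=0$, $b=0$ to $a=(N,N)$, $b=N$, where $N=\varepsilon^{-1/(2p)}$. The moments stay bounded, and $\varphi$ changes by $\varepsilon^{1-1/p}$.

## 3. Convergence rates for approximations of two-stage programs

We return to (1.1). For $z\in Z$ the infimum defining $\eta(a,v)$ is attained at a basic solution. This solution can be chosen measurably and has norm at most $C|v|$. Hence (1.1) is the case $T=1$ of Section 2. Using basic solutions for changes of $a$, and the map $\sigma_W$ for changes of $v$, we get

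$$|\eta(a,v)-\eta(a',v')|\le C\big(|a|\,|v-v'|+|v'|\,|a-a'|\big). \tag{3.1}$$

Consequently $Q(0,x)=0$ and

$$|Q(z,x)-Q(z',x)|\le C(1+|x|)\max\{|z|,|z'|\}\,|z-z'|. \tag{3.2}$$

In this section we fix a finite set $\mathcal V$ of matrices and consider distributions on $Z$ with

$$AG\in\mathcal V\quad\text{almost surely}. \tag{3.3}$$

This holds, with $\mathcal V$ a single point, if $A$ is deterministic or if $G=0$. Put

$$X(R):=P+\{Gy\mid y\ge0,\ |y|\le R\},\qquad \varphi_R(\mu):=\inf\{F_\mu(x)\mid x\in X(R)\}.$$

**3.1 Lemma:** *If $\mu$ satisfies (3.3), $M_p(\mu)<\infty$ and $\varphi(\mu)>-\infty$, then*

$$0\le\varphi_R(\mu)-\varphi(\mu)\le C(1+M_p(\mu)^p)R^{2-2p}\qquad(R>0),$$

*where $C$ depends only on $W,P,G,\mathcal V,p$.*

**Proof:** For each $x^0\in P$, apply Proposition 2.4 with $R/C$ in place of $R$, so that $|y_0|\le R$. Remove the residual by Lemma 2.2, which leaves $y_0$ unchanged. As $\tau\to0$, the excess of the cost over $\psi(x^0)$ is at most a constant times $\mathbb E[|z|^21_{\{|z|>R/C\}}]$. Markov's inequality gives the assertion. □

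The Fortet–Mourier distance $\zeta_2(\mu,\nu)$ is the supremum of $\int g\,d(\mu-\nu)$ over all $g$ with $|g(z)-g(z')|\le\max\{1,|z|,|z'|\}|z-z'|$.

**3.2 Theorem:** *Let $\mu,\nu$ satisfy (3.3) and have finite optimal values, and let $M_p(\mu),M_p(\nu)\le M<\infty$.*

*a) The estimate (1.2) holds, with $C$ depending only on $W,P,G,\mathcal V$.*

*b) With $C$ depending in addition on $p$ and $M$,*

$$|\varphi(\mu)-\varphi(\nu)|\le C\,\zeta_2(\mu,\nu)^{(2p-2)/(2p-1)}.$$

**Proof:** a) For $T=1$ every coupling is causal. By the Kantorovich–Rubinstein theorem [5, Theorem 11.8.2], $\vec\beta(\mu,\nu)$ is the supremum of $\int g\,d(\mu-\nu)$ over all $g$ with $|g(z)-g(z')|\le\min\{1,|z-z'|\}$. After subtraction of a constant, such a function has $\sup|g|\le1/2$. Thus $\vec\beta\le\frac32\beta$, and Theorem 2.1 applies.

b) By (3.2) and Lemma 3.1,

$$|\varphi(\mu)-\varphi(\nu)|\le C(R\zeta_2+R^{2-2p})\qquad(R\ge1).$$

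Take $R=\max\{1,\zeta_2^{-1/(2p-1)}\}$, and note that $\zeta_2$ is bounded in terms of $M$. □

For approximations by conditional expectations, the perturbed value is automatically finite.

**3.3 Corollary:** *Let $AG=V$ be deterministic, $M_p(\mu)<\infty$ and $\varphi(\mu)>-\infty$. Let $\mu_n$ be the distribution of the conditional expectation of $z$ with respect to a finite Borel partition of $Z$. Then $\varphi(\mu_n)$ is finite, and*

$$|\varphi(\mu)-\varphi(\mu_n)|\le C(1+M_p(\mu))\,\beta(\mu,\mu_n)^{1-1/p}.$$

**Proof:** The set $Z$ is closed and convex, so $\mu_n$ lives on $Z$. It also satisfies $AG=V$. By (3.1),

$$|Q(z,x^0+Gy)-\eta(a,-Vy)|\le C|z|^2\qquad(x^0\in P).$$

By homogeneity in $y$, the value $\varphi(\mu)$ is therefore finite if and only if

$$c^TGy+\int\eta(a,-Vy)\,d\mu\ge0\quad\text{for all }y\ge0 .$$

Since $\eta$ is concave in $a$, Jensen's inequality transfers this property to $\mu_n$. It also gives $M_p(\mu_n)\le M_p(\mu)$. Now apply Theorem 3.2 a). □

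Next, let $\mu_n$ be the empirical measure of independent observations $z^1,\dots,z^n$ from $\mu$.

**3.4 Corollary:** *Let $\mu$ satisfy (3.3), $M_p(\mu)\le M$ and $\varphi(\mu)>-\infty$. With $R=n^{1/(4p-2)}$ and $C$ as in Theorem 3.2 b),*

$$\mathbb E|\varphi_R(\mu_n)-\varphi(\mu)|\le Cn^{-(p-1)/(2p-1)}.$$

*A bound of the same form holds for the expectation of $|\varphi(\mu_n)-\varphi(\mu)|$ over the event $\{\varphi(\mu_n)>-\infty\}$.*

**Proof:** We use the following consequence of symmetrization and Dudley's entropy bound [15, Lemma 2.3.1 and Corollary 2.2.8]. Let $\Theta$ be a bounded set of finite dimension. If $|g_\vartheta|\le\Lambda$ and $|g_\vartheta-g_{\vartheta'}|\le\Lambda|\vartheta-\vartheta'|$ for $\vartheta,\vartheta'\in\Theta$, with $\Lambda$ an integrable function, then

$$\mathbb E\sup_\vartheta\Big|\int g_\vartheta\,d(\mu_n-\mu)\Big|\le\frac{C(\Theta)}n\,\mathbb E\Big(\sum_i\Lambda(z^i)^2\Big)^{1/2}.$$

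Take $\vartheta=(x^0,w)$ with $x^0\in P$, $w\ge0$, $|w|\le1$, and $g_\vartheta(z)=Q(z,x^0+RGw)$. By (3.1) and (3.3), we may use $\Lambda(z)=C(|z|^2+R|z|)$. With $q=\min\{p,2\}$,

$$\mathbb E\Big(\sum_i|z^i|^4\Big)^{1/2}\le\Big(n\int|z|^{2q}d\mu\Big)^{1/q}.$$

Together with Lemma 3.1, this yields

$$\mathbb E|\varphi_R(\mu_n)-\varphi(\mu)|\le C\big(n^{1/q-1}+Rn^{-1/2}+R^{2-2p}\big).$$

Each term is at most $n^{-(p-1)/(2p-1)}$. For the second assertion, apply Lemma 3.1 to $\mu_n$ as well, and use $\mathbb E\,M_p(\mu_n)^p=M_p(\mu)^p$. □

For compact $X_0$ this standard argument gives the faster rate $n^{1/q-1}$. The loss in the unbounded case cannot be avoided.

**3.5 Proposition:** *Let $X_0=[0,\infty[$, $W=(1,-1)$, $A=1$ and $c=-1$, and let $M$ be a sufficiently large constant. On the class of distributions with $M_p\le M$ and finite optimal value, the exponent in Theorem 3.2 b) cannot be raised. Moreover, every estimator of $\varphi(\mu)$ based on $n$ observations has worst-case mean absolute error at least a positive constant times $n^{-(p-1)/(2p-1)}$.*

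**Proof:** Let $0<s\le1/2$, $R:=s^{-1/(2p-1)}$ and $q:=R^{-2p}=s/R$. For $|t|\le s$, let $\mu_t$ assign to the three points

$$(a,b)=((0,0),0),\qquad((0,2),0),\qquad((R,1),R)$$

the probabilities $(1-q)(1-t)/2$, $(1-q)(1+t)/2$ and $q$. Then $M_p(\mu_t)$ is bounded independently of $s$, and

$$F_{\mu_t}(x)=(1-q)tx-qx+qR(R-x)^++q(x-R)^+ .$$

For $t<0$ the optimal value is $-\infty$. For $0\le t\le s$ the minimum is attained at $x=R$. Hence

$$D:=\varphi(\mu_s)-\varphi(\mu_0)=(1-q)sR\ge\tfrac12s^{(2p-2)/(2p-1)},$$

whereas $\zeta_2(\mu_s,\mu_0)\le Cs$. This proves the first claim.

For the second we use Le Cam's two-point method, with $s=1/(2\sqrt n)$. The $\chi^2$-divergence of the $n$-fold products of $\mu_s$ and $\mu_0$ is at most $(1+s^2)^n-1<1$. Their total variation distance is thus at most $1/2$. The two mean absolute errors of any estimator therefore add up to at least $D/2$. □

## 4. On technology matrices which are random along recession directions

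Let $A$ now range over a closed set $\mathcal A$ of matrices. If $\mathcal A$ is an affine space, the assumption of Section 3 says that $AG$ is constant on $\mathcal A$. For every complete $W$ and every $X_0$, this is necessary if (1.2) is to hold for all $c$ and all distributions with finite optimal values.

**4.1 Proposition:** *Suppose that $\mathcal A$ contains a line $A_t=A_0+tB$, $t\in\mathbb R$, with $By\ne0$ for some $y\in K$. Then there are $c$ and two-point distributions $\mu_t$, $0\le t\le1$, with the following properties. Their supports are uniformly bounded, their technology matrices lie on the line, $\beta(\mu_t,\mu_0)\to0$ as $t\to0$, and*

$$0\le\varphi(\mu_t)\le\varphi(\mu_0)-1\qquad(0<t\le1).$$

**Proof:** Take $a=(1,\dots,1)$. By duality, $\ell(v):=\eta(a,v)=\max\{u^Tv\mid u\in U\}$, where $U=\{u\mid W^Tu\le a\}$ is a polytope with $0$ in its interior.

Put $w:=-By$. The convex, piecewise linear function $t\mapsto\ell(-A_ty)$ tends to $+\infty$ in both directions, so it has a kink. After shifting $t$, the kink is at $0$. With $v_0:=-A_0y$, there are then $u_\pm\in U$ such that

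$$u_\pm^Tv_0=\ell(v_0),\qquad(u_+-u_-)^Tw>0 .$$

Put $u_0:=(u_++u_-)/2$ and $c:=A_0^Tu_0$. For $N>0$, let $\mu_t$ give mass $1/2$ to each of $(a,-Nw,A_t)$ and $(a,Nw,A_{-t})$.

Using $\ell(v)\ge u_0^Tv$ in both scenarios gives $F_{\mu_t}\ge0$. Using $u_-$ in the first scenario and $u_+$ in the second gives

$$F_{\mu_0}\ge\tfrac N2(u_+-u_-)^Tw .$$

For $t>0$ take $x=x^0+(N/t)y$ with a fixed $x^0\in P$. The two arguments of $\ell$ become $(N/t)v_0-A_{\pm t}x^0$, and $c^Tx=c^Tx^0-(N/t)\ell(v_0)$. By sublinearity,

$$\varphi(\mu_t)\le c^Tx^0+\tfrac12\big(\ell(-A_tx^0)+\ell(-A_{-t}x^0)\big).$$

The right-hand side is bounded for $t\le1$ and does not depend on $N$. Choose $N$ large. □

Continuity is restored by a condition on $\mu$ alone. Let $\mathcal N$ be the finite set of rows of the inverses of the regular $r\times r$ submatrices of $W$. For $u\in\mathcal N$ put

$$H_u:=\{y\in\mathbb R^m\mid u^TAy=0\text{ for all }A\in\mathcal A\}.$$

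We assume that, for some $\Gamma>0$ and $\kappa\in\,]0,1]$,

$$\mu\big(|u^TAy|\le t\operatorname{dist}(y,H_u)\big)\le\Gamma t^\kappa\qquad(t>0,\ u\in\mathcal N,\ y\in K\setminus H_u). \tag{4.1}$$

Further, put

$$k:=\dim K,\qquad\kappa':=\frac{2\kappa(p-1)}{2p+\kappa},\qquad\theta:=\frac{\kappa'}{1+\kappa'}=\frac{2\kappa(p-1)}{2p+\kappa(2p-1)} .$$

**4.2 Theorem:** *Let $\mu,\nu$ be distributions on $Z$ with $A\in\mathcal A$ almost surely, with finite optimal values, and with $M_p(\mu),M_p(\nu)\le M$. If $\mu$ satisfies (4.1), then*

$$|\varphi(\mu)-\varphi(\nu)|\le C\,\beta(\mu,\nu)^{(1-1/p)\theta^k},$$

*where $C$ depends only on $W,P,K,\mathcal A,p,M,\Gamma,\kappa$.*

**Proof:** Put $\varepsilon:=\beta(\mu,\nu)^{1-1/p}\le2$. We may assume $\varepsilon>0$. Theorem 2.1 of [12], with $L(t)=t$, states that

$$\Big|\int g\,d(\mu-\nu)\Big|\le4(1+2M)\Lambda\varepsilon \tag{4.2}$$

whenever $g(0)=0$ and $|g(z)-g(z')|\le\Lambda\max\{|z|,|z'|\}|z-z'|$. We shall move an arbitrary point of $X_0$ into a bounded set in $k$ steps, each of which increases $F_\mu$ and $F_\nu$ only slightly.

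*Step 1: Subspaces and scales.* Let $L_0$ be the span of $K$. Write $K=\{y\in L_0\mid n_i^Ty\ge0\text{ for all }i\}$ with finitely many unit vectors $n_i$. Let $\mathcal H$ consist of the spaces $H_u$, the hyperplanes $n_i^\perp$, and $\{0\}$. Let $\mathcal L$ be the finite family of intersections of $L_0$ with any number of members of $\mathcal H$. There is $c_0\in\,]0,1]$ with

$$\operatorname{dist}(h,H)\ge c_0\operatorname{dist}(h,L\cap H)\qquad(L\in\mathcal L,\ H\in\mathcal H,\ h\in L),$$

because the two distances are seminorms on $L$ with the same kernel.

For $0<\tau\le\tau_0:=(c_0/2)^{\kappa'}$ define

$$R_0:=1,\qquad\rho_j:=(R_j/\tau)^{1/\kappa'},\qquad R_{j+1}:=2\rho_jR_j .$$

Then $c_0\rho_j\ge2$ and $R_{j+1}/\tau=2(R_j/\tau)^{1/\theta}$. In particular,

$$R_k\le C\tau^{1-\theta^{-k}}. \tag{4.3}$$

*Step 2: The construction.* Let $x^0\in P$ and $y_0\in K$. We construct $y_j\in K$ and $L_j\in\mathcal L$ with

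$$\dim L_j\le k-j,\qquad\operatorname{dist}(y_j,L_j)\le R_j\qquad(0\le j\le k).$$

This holds for $j=0$. If $L_j=\{0\}$, we keep $y_j$ and $L_j$. Otherwise write $y_j=w+h$ with $h\in L_j$ and $|w|\le R_j$. Among the $H\in\mathcal H$ not containing $L_j$, choose one that minimizes $D:=\operatorname{dist}(h,L_j\cap H)$. Put

$$L_{j+1}:=L_j\cap H,\qquad\lambda:=\min\{1,\rho_jR_j/D\},\qquad y_{j+1}:=w+\lambda h,$$

with $\lambda:=1$ if $D=0$. Then $\operatorname{dist}(y_{j+1},L_{j+1})\le R_j+\rho_jR_j\le R_{j+1}$.

If $\lambda=1$, the point has not moved. So let $\lambda<1$. By the choice of $H$, every $H'\in\mathcal H$ satisfies

$$h\in H'\qquad\text{or}\qquad\operatorname{dist}(\lambda h,H')\ge c_0\rho_jR_j>R_j . \tag{4.4}$$

Apply this to $H'=n_i^\perp$. In the first case, $n_i^Th=0$ and $n_i^Ty_{j+1}=n_i^Ty_j\ge0$. In the second, $|n_i^T\lambda h|>|n_i^Tw|$. Since $n_i^T(w+h)\ge0$, this forces $n_i^Th>0$ and $n_i^Ty_{j+1}>0$. Thus $h\in K$ and $y_{j+1}\in K$.

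*Step 3: The cost of a move.* Let $\lambda<1$ and $\omega\in\{\mu,\nu\}$. Since $h\in K$ and $\varphi(\omega)$ is finite, (3.1) implies

$$c^Th+\int\eta(a,-Ah)\,d\omega\ge0 .$$

Put $v:=b-A(x^0+w)$ and $q_z(t):=\eta(a,v-tAh)-t\,\eta(a,-Ah)$. It follows that

$$F_\omega(x^0+y_{j+1})-F_\omega(x^0+y_j)\le\int\big(q_z(\lambda)-q_z(1)\big)\,\omega(dz). \tag{4.5}$$

Moreover $|v|\le CR_j|z|$, and (3.1) gives $|q_z(t)|\le CR_j|z|^2$ for all $t\ge0$.

Suppose that every $u\in\mathcal N$ satisfies $h\in H_u$ or $\lambda|u^TAh|>|u^Tv|$. Then none of the numbers $u^T(v-tAh)$ changes its sign for $t\ge\lambda$. A basis which is primal and dual feasible at $t=\lambda$ therefore stays so for all $t\ge\lambda$. Hence $q_z$ is affine on $[\lambda,\infty[$. Being bounded, it is constant there, and the integrand in (4.5) vanishes.

For $h\notin H_u$, let $e_u$ be the normalized component of $h$ orthogonal to $H_u$. For $A\in\mathcal A$ we have

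$$u^TAh=\operatorname{dist}(h,H_u)\,u^TAe_u .$$

By (4.4), the integrand in (4.5) can thus be nonzero only if $\rho_j|u^TAe_u|\le C_1|z|$ for one of these $u$, where $C_1$ is a constant. Consequently the integrand is at most $CR_jg(z)$, where

$$g(z):=\sum_{u:\ h\notin H_u}|z|\,\big(2C_1|z|-\rho_j|u^TAe_u|\big)^+ .$$

Condition (4.1), applied to $h\in K$, gives $\mu(|u^TAe_u|\le t)\le\Gamma t^\kappa$. Splitting the integral at $|z|=S:=\rho_j^{\kappa/(2p+\kappa)}$, we obtain

$$\int g\,d\mu\le C\big(S^2(S/\rho_j)^\kappa+S^{2-2p}\big)\le C\rho_j^{-\kappa'} .$$

The function $g$ satisfies the hypothesis of (4.2) with $\Lambda=C\rho_j$. Hence $\int g\,d\nu\le C(\rho_j^{-\kappa'}+\rho_j\varepsilon)$. For both choices of $\omega$, the right-hand side of (4.5) is therefore at most

$$CR_j(\rho_j^{-\kappa'}+\rho_j\varepsilon)\le C(\tau+R_{j+1}\varepsilon).$$

*Step 4: Conclusion.* Since $L_k=\{0\}$, we have $|y_k|\le R_k$. Thus the infimum of $F_\omega$ over $P+\{y\in K\mid|y|\le R_k\}$ exceeds $\varphi(\omega)$ by at most $C(\tau+R_k\varepsilon)$. On this set, $|F_\mu-F_\nu|\le CR_k\varepsilon$ by (3.2) and (4.2). In view of (4.3),

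$$|\varphi(\mu)-\varphi(\nu)|\le C\tau\big(1+\varepsilon\,\tau^{-\theta^{-k}}\big).$$

The choice $\tau=\tau_0(\varepsilon/2)^{\theta^k}$ completes the proof. □

**4.3 Remark:** Condition (4.1) holds with $\kappa=1$ if $\mathcal A$ is an affine space and the distribution of $A$ has a bounded density with bounded support in $\mathcal A$. Any number of entries of $A$ may thus be deterministic.

Indeed, the coefficient vector of the affine function $A\mapsto u^TAy$ on $\mathcal A$ depends linearly on $y$, with kernel $H_u$. Its norm is therefore bounded below when $\operatorname{dist}(y,H_u)=1$. Then either the gradient of the function is bounded below, or its absolute value is bounded below on the support. Both cases give (4.1).

For $\kappa=1$ and $p\to\infty$, the exponent of Theorem 4.2 tends to $2^{-k}$. Such exponents are familiar from Sturm's error bounds for linear matrix inequalities [14]. The final example uses a chain of growing variables, as the extremal examples in that theory do.

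**4.4 Proposition:** *For all $k\ge1$, $p>1$ and $\kappa\in\,]0,1]$, the exponent in Theorem 4.2 cannot be raised. This is so already for $W=(I,-I)$, $X_0=\mathbb R^k_+$ and $c=0$, with $\mathcal A$ the space of lower bidiagonal $k\times k$ matrices.*

**Proof:** Write $a=(a',a'')$ with $a',a''\ge0$. Then

$$Q(z,x)=\sum_i\big(a_i'(b-Ax)_i^++a_i''(b-Ax)_i^-\big).$$

The set $\mathcal N$ consists of the signed unit vectors. For the $i$-th of them, $\operatorname{dist}(y,H_u)=(y_{i-1}^2+y_i^2)^{1/2}$, where $y_0:=0$. Let $A^*\in\mathcal A$ have all its bidiagonal entries equal to $1$.

For small $\tau>0$ put $R_0:=1$ and, for $j=1,\dots,k$,

$$S_j:=(R_{j-1}/\tau)^{1/(2p-2)},\qquad q_j:=S_j^{-2p},\qquad\alpha_j:=q_j^{1/\kappa},\qquad R_j:=R_{j-1}S_j/\alpha_j .$$

Then $R_j/\tau=(R_{j-1}/\tau)^{1/\theta}$ and $q_jS_j^2R_{j-1}=\tau$.

Under $\mu$, a scenario of type $j$ occurs with probability $q_j$. Its only nonzero cost is $a_j'=S_j$. Outside row $j$ it has $b=0$ and $A=A^*$. Row $j$ is given by

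$$(b-Ax)_j=S_jx_{j-1}-\xi x_j,$$

where $x_0:=1$ and $\xi$ is uniform on $[0,\alpha_j]$. The remaining mass is placed at $(0,0,A^*)$. The moment $M_p(\mu)$ is bounded independently of $\tau$.

We verify (4.1) with $\Gamma=6$. Let $y\ge0$ and $y_{i-1}^2+y_i^2=1$. We may assume $t<1/6$. Outside type $i$ we have $(Ay)_i\ge1$. Within type $i$, we have $|(Ay)_i|>1/2$ if $y_i<1/3$. If $y_i\ge1/3$, the event $|(Ay)_i|\le t$ has probability at most

$$q_i\min\{1,6t/\alpha_i\}\le(6t)^\kappa\le6t^\kappa .$$

The objective is

$$F_\mu(x)=\sum_jq_jS_j\,\mathbb E(S_jx_{j-1}-\xi x_j)^+ .$$

Choosing $x_1,x_2,\dots$ successively large shows that $\varphi(\mu)=0$.

Define $\varepsilon$ by $\varepsilon^{1-1/p}=\tau/R_k=\tau^{\theta^{-k}}$, and let $\nu:=(1-\varepsilon)\mu+\varepsilon\delta_{z^*}$. Here the only nonzero entries of $z^*$ are $a_k''=A_{kk}=\varepsilon^{-1/(2p)}$. Then $M_p(\nu)$ is bounded, $\beta(\mu,\nu)\le2\varepsilon$, and

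$$F_\nu(x)=(1-\varepsilon)F_\mu(x)+\tau x_k/R_k .$$

If $x_k\ge2^{-k}R_k$, then $F_\nu(x)\ge2^{-k}\tau$. Otherwise there is $j\ge1$ with $x_{j-1}\ge2^{1-j}R_{j-1}$ and $x_j<2^{-j}R_j$. The $j$-th term of $F_\mu(x)$ is then at least $2^{-j}q_jS_j^2R_{j-1}=2^{-j}\tau$. For small $\tau$ we conclude that

$$\varphi(\nu)-\varphi(\mu)\ge2^{-k-1}\tau=2^{-k-1}\varepsilon^{(1-1/p)\theta^k}.\qquad\square$$
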